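# IDENTIFYING AN ANALYTIC VARYING-COEFFICIENT MODEL FROM CLUSTERS SMALLER THAN ITS LATENT DIMENSION

Claude

*Autonomous unpublished manuscript*

Cluster-specific coefficient functions are usually made estimable by tying them linearly to observed cluster-level variables. Here they are an unknown analytic function of $d$ bounded, unobserved variables with an arbitrary law. There are $p$ continuous individual-level covariates, counting the index of the coefficients, and the error law is unknown. Suppose that the values and first derivatives of a cluster's regression function at $r$ points would determine its latent variables, with full rank. Although no derivative is observed, we show that $r+2$ observations per cluster then identify the law of the coefficient functions among all laws on a bounded class of analytic curves. For generic maps, clusters of size $r_0+2\lceil\sqrt{r_0}\rceil+2$ suffice, where $r_0=\lceil d/(p+1)\rceil$. Below size $r_0$, identification can fail even for a known linear map. Under the same conditions, a minimum distance estimator that uses neither $d$ nor the map attains the Wasserstein rate $\log\log m/\log m$ from $m$ clusters. This rate cannot be improved for a known linear map with normal errors. Simultaneous bands for a particular cluster are also derived.

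*AMS 2000 subject classifications.* Primary 62G08; secondary 62G15, 62G20.

*Key words and phrases.* Varying-coefficient models, latent cluster-level variable, identification, nonlinear mixed model, support theorem.

## 1. Introduction.

1.1. *Preamble.* A survey often has many clusters and few observations in each. If regression effects differ between clusters, inference for one cluster must borrow from the others, and what it borrows is the population law of the effects. Two observations per cluster reveal their mean and covariance, which is enough under normality (Yao, Müller and Wang [17]). Without normality, some other form of parsimony is needed. Zhang, Fan and Sun [18] obtain it by letting the coefficient functions depend linearly on observed cluster-level variables and on a random effect. A more flexible assumption is that the functions lie on an unknown manifold of dimension $d$ (Chen and Müller [7]). We ask how large the clusters must then be.

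The natural guess is $d+1$, since fewer than $d$ observations cannot determine a cluster's own latent variables. Existing results on nonlinear families are of this order. In a known analytic model, $2d+1$ generic measurements determine every parameter value (Sontag [14]), and $d+1$ determine a given one (Alberti et al. [1]). The sufficient conditions of Tachella, Chen and Davies [15] for learning an unknown signal set also require more than $d$ measurements per signal.

For linear models the law of the effects is better understood. Arellano and Bonhomme [2] treat panels with more periods than random coefficients. Beran and Millar [3] use a single observation with continuous regressors, and Botosaru and Powell [6] study the moments of the coefficients in short panels. These arguments work with the characteristic function or the moments of a vector that enters linearly through known regressors. Nonlinear random coefficient models are usually studied with a known structural function (Mallet [11]), and identification is obtained from a completeness condition (Hoderlein, Nesheim and Simoni [8]).

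1.2. *A motivating example.* In [18], $y_{ij}$ is a birth interval of the $j$th woman in the $i$th cluster, $U_{ij}$ is her year of marriage, and

$$(1.1)\qquad y_{ij}=X_{ij}^Ta_i(U_{ij})+\varepsilon_{ij},\qquad j=1,\ldots,n_i,\quad i=1,\ldots,m.$$

Their model is $a_i(u)=\alpha_0(u)+A(u)Z_i+e_i$ with $Z_i$ observed; we absorb the main effect of $Z_i$ into an intercept. Their estimator of the covariance of $e_i$ fits a regression within each cluster, so a cluster needs at least as many observations as $X_{ij}$ has components.

Suppose instead that clusters pass through the same demographic change at different times:

$$(1.2)\qquad a_i(u)=\alpha_0(u-D_i)+e_i .$$

The delay $D_i$ is unobserved, enters nonlinearly and may depend on $e_i$. This suggests the general model

$$(1.3)\qquad a_i(u)=\alpha(u,Z_i),\qquad Z_i\in\mathcal Z\subset\mathbb R^d,$$

where $\mathcal Z$ is compact, $Z_i$ is unobserved, and both its law and the analytic map $\alpha$ are unknown. We take $X_{ij}\in\mathbb R^p$ with first component 1. Its other components and $U_{ij}$ form a continuously distributed design point $T_{ij}\in[0,1]^p$. Design points, coefficient functions and errors are independent.

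Our main finding is that, under a rank condition, each observation can account for $p+1$ latent dimensions. The law of a cluster of size $n$ is a function of $n$ responses and $np$ design coordinates, and all of these can be used. Two further observations pay for not knowing $\alpha$, or even that a latent structure exists. In (1.2) the latent dimension is $p+1$, yet under a curvature condition three observations per cluster suffice for every $p$.

For known $\alpha$, the closest results are the support theorems for analytic Radon transforms of Boman and Quinto [5] and Mazzucchelli, Salo and Tzou [12]. They compare measures on one given manifold. Here the manifold is unknown, and a competing law may be infinite-dimensional. The new step is a test function, built from $r+2$ observations, that locally dominates the squared distance to the true manifold while nearly vanishing on it. Positivity then forces any competing law onto that manifold.

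The construction uses weighted spaces of holomorphic functions, as in Sjöstrand [13] and Berman, Berndtsson and Sjöstrand [4]. Removing the support layer by layer is the device of Holmgren's theorem (see John [9]). The count of values and derivatives is that of Terracini's lemma on secant varieties.

Section 2 describes the estimator. Section 3 gives the results on identification and rates, and Section 4 treats a particular cluster. Conditions and proofs are in the Appendix.

**2. Estimation procedure.** For $t=(x_2,\ldots,x_p,u)$, put $x=(1,x_2,\ldots,x_p)^T$ and $a[t]=x^Ta(u)$. Fix $\rho,B>0$, and let $\Omega_k$ be the set of complex numbers at distance less than $k\rho$ from $[0,1]$. Let $\mathcal B$ consist of the holomorphic functions $a:\Omega_4\to\mathbb C^p$ that are real on the real axis and satisfy $|a|\le B$. Write $P$ for the law of $a_i$ on $\mathcal B$ and $F$ for the law of $\varepsilon_{ij}$. We use the first $n$ observations of each cluster, collected in $\mathbf T_i$ and $\mathbf y_i$.

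2.1. *Estimation of the conditional characteristic function.* Under a candidate pair $(Q,F')$, the characteristic function of $\mathbf y_i$ given $\mathbf T_i=\mathbf t$ is

$$\varphi_{Q,F'}(\mathbf t,s)=\int\exp\Big\{\mathrm i\sum_{j=1}^ns_ja[t_j]\Big\}\,Q(da)\prod_{j=1}^n\varphi_{F'}(s_j),$$

where $\varphi_{F'}$ is the characteristic function of $F'$. Divide $[0,1]^{np}$ into cubes of side $1/\lceil m^{1/(2np)}\rceil$. Let $\hat\varphi(\mathbf t,s)$ be the average of $\exp(\mathrm is^T\mathbf y_i)$ over the clusters with $\mathbf T_i$ in the same cube as $\mathbf t$, and zero if there are none.

2.2. *Estimation of $P$ and $F$.* Let $\mathcal F$ be a weakly closed class of laws with mean zero and variance at most $\sigma^2$. It may contain all such laws. We take $(\hat P,\hat F)$ to minimize

$$(2.1)\qquad \sup_{\mathbf t,s}\frac{|\hat\varphi(\mathbf t,s)-\varphi_{Q,F'}(\mathbf t,s)|}{1+|s|}$$

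over all laws $Q$ on $\mathcal B$ and all $F'\in\mathcal F$. A minimizer exists by compactness and lower semicontinuity. Neither $d$ nor the structure (1.3) enters the criterion. We do not address its efficient computation.

**3. Asymptotic properties.** Let $\mathcal H$ be the real Hilbert space of square integrable holomorphic functions $\Omega_2\to\mathbb C^p$ that are real on the real axis, and let $\mathcal H_{\mathbb C}$ be its complexification. Then $\mathcal B$ is compact in $\mathcal H$. We write $\alpha(z)=\alpha(\cdot,z)$.

The value and gradient of $a[\cdot]$ at $t$ are linearly equivalent to

$$J_ta=(a(u),\,x^T\dot a(u))\in\mathbb R^{p+1}.$$

For design points $t_1,\ldots,t_r$, consider the map $z\mapsto(J_{t_1}\alpha(z),\ldots,J_{t_r}\alpha(z))$ and two rank conditions.

- **(R1)** On $\mathcal Z$, this map is one-to-one and its Jacobian has rank $d$.
- **(R2)** On $\mathcal Z$, its Jacobian has rank at least $d-\kappa$, and $z\mapsto\alpha(z)$ is one-to-one with injective derivative.

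Let $n_*(\alpha)$ be the least of the numbers $r+2$ for which (R1) can be met and $r+\kappa+3$ for which (R2) can be met.

THEOREM 1. *Under conditions (1)–(4) in the Appendix, which include $n\ge n_*(\alpha)$, let $Q$ be any law on $\mathcal B$ and $F'$ any law with mean zero and finite variance. If $(Q,F')$ and $(P,F)$ give the same distribution to a cluster of size $n$, then $Q=P$ and $F'=F$.*

In (1.2), let $\alpha_0$ be analytic as condition (3) requires, and let $(D_i,e_i)$ be bounded. Suppose that, at one design point, $x^T\ddot\alpha_0(u-D)\ne0$ throughout an interval containing the delays. Then $J_t$ determines first $D$ and then $e$, with full rank. So (R1) holds with $r=1$, and $n_*=3$.

The identification is quantitative. Put $B_1=\sup_{\mathcal B}\|a\|$. For a signed measure $\mu$ on $\mathcal B$, let

$$\|\mu\|_*=\sup_G\Big|\int G\,d\mu\Big|,$$

where $G$ ranges over the holomorphic functions bounded by 1 on the ball of radius $3B_1$ in $\mathcal H_{\mathbb C}$. This norm controls every mixed moment of $a_i$, at any number of points. Let $P_{\mathbf t}$ be the law of $(a[t_1],\ldots,a[t_n])$ under $P$. We write $W_1$ for the Wasserstein distance, based for curves on the supremum norm over $[0,1]$.

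THEOREM 2. *Under conditions (3) and (4), there are $c,C>0$ such that every law $Q$ on $\mathcal B$ satisfies*

$$\|P-Q\|_*\le C\Big\{\sup_{\mathbf t\in[0,1]^{np}}W_1(P_{\mathbf t},Q_{\mathbf t})\Big\}^c .$$

*The constants can be chosen the same for all laws of $Z_i$ on $\mathcal Z$ and all maps in a neighborhood of $\alpha$.*

The next two theorems bound the required cluster size from both sides. Put $r_0=\lceil d/(p+1)\rceil$.

THEOREM 3. *Let $\alpha$ satisfy condition (3), and let $\alpha_\pi(u,z)=\alpha(u,z)+\sum_{k=1}^dz_k\pi_k(u)$, where the $\pi_k$ are $\mathbb R^p$-valued polynomials of degree at most $4d$. For Lebesgue almost every $\pi$,*

$$n_*(\alpha_\pi)\le\min\Big\{r_0+2\lceil\sqrt{r_0}\,\rceil,\ \Big\lceil\frac{2d+1}{p+1}\Big\rceil\Big\}+2 .$$

*For almost every $\pi$ the bound improves to $r_0+2$ if $\alpha$ is affine in $z$, or if $\mathcal Z$ is replaced by a sufficiently small ball around a given point. Each bound persists in a neighborhood of $\alpha_\pi$.*

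THEOREM 4. *Let $\alpha(u,z)=\alpha_0(u)+\sum_{k=1}^dz_k\pi_k(u)$, with linearly independent polynomials $\pi_k$, and let $Z_i$ have a density bounded away from zero on some ball. Suppose that (R1) cannot be met with $r=n$, as happens whenever $n<r_0$. Then clusters of size $n$ do not identify $P$, even if $\alpha$ and $F$ are known.*

For these maps, the cluster size in Theorem 1 is therefore within two of the smallest possible.

THEOREM 5. *Under conditions (1)–(4), for all large $m$ and with probability at least $1-C/m$,*

$$\|\hat P-P\|_*\le Cm^{-c/\log\log m},\qquad W_1(\hat P,P)\le C\frac{\log\log m}{\log m}.$$

*The constants are uniform as in Theorem 2, and over $F\in\mathcal F$. Conversely, let $\alpha$ be known, affine in $z$ and one-to-one, let $\mathcal Z$ contain a ball, and let $F$ be a known nondegenerate normal law. For any fixed cluster size, every estimator $\tilde P$ satisfies*

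$$\sup EW_1(\tilde P,P)\ge c\,\frac{\log\log m}{\log m},$$

*where the supremum is over the laws of $Z_i$ on $\mathcal Z$.*

The Wasserstein rate is that of one-dimensional normal deconvolution on a bounded interval (Wu and Yang [16]). Analytic functionals of $P$ are estimated faster than any power of $1/\log m$.

REMARK. The proofs use analyticity, boundedness and continuous covariates, and the exponent $c$ is not explicit. We do not know whether both additional observations are needed, or whether the term $2\lceil\sqrt{r_0}\rceil$ can be removed. Theorem 4 concerns linear polynomial maps and is not a lower bound for generic ones.

**4. Confidence bands.** A small cluster does not determine its own coefficient functions. The most that the other clusters can supply is the conditional law $\Pi_i$ of $a_i$ given the data of cluster $i$. If $\hat F$ has density $\hat f$, we estimate it by

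$$\hat\Pi_i(da)\propto\prod_{j=1}^{n_i}\hat f(y_{ij}-a[T_{ij}])\,\hat P(da).$$

Let $\hat a_{ik}$ be the mean of the $k$th component under $\hat\Pi_i$. Let $\hat q$ be the $1-\gamma$ quantile, under $\hat\Pi_i$, of $\sup_{u\in[0,1]}|a_k(u)-\hat a_{ik}(u)|$.

THEOREM 6. *Under conditions (1)–(5), for each fixed $i$, $\hat\Pi_i$ converges weakly to $\Pi_i$ in probability. Suppose also that, almost surely, the supremum distance between $a_k$ and its mean has a continuous distribution under $\Pi_i$. Then*

$$\Pr\Big\{\sup_{u\in[0,1]}|a_{ik}(u)-\hat a_{ik}(u)|\le\hat q\ \Big|\ \text{all data}\Big\}\longrightarrow1-\gamma\quad\text{in probability.}$$

## APPENDIX

We use the following conditions.

(1) The $a_i$, the $T_{ij}$ and the $\varepsilon_{ij}$ form three independent i.i.d. families. The density of $T_{ij}$ on $[0,1]^p$ is bounded away from zero. The sizes $n_i\ge n$ are nonrandom.

(2) $F\in\mathcal F$.

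(3) Model (1.3) holds with $\mathcal Z$ compact and $\alpha(\mathcal Z)\subset\mathcal B$. The map $\alpha$ is real for real arguments, and is bounded and holomorphic on $\Omega_4\times\mathcal O$ for a complex neighborhood $\mathcal O$ of $\mathcal Z$.

(4) $n\ge n_*(\alpha)$.

(5) The laws in $\mathcal F$ have densities with a common Lipschitz constant.

Neighborhoods of $\alpha$ refer to the supremum norm on $\Omega_4\times\mathcal O$. We write $\langle\cdot,\cdot\rangle$ for the complex *bilinear* extension of the inner product of $\mathcal H$, and $z\cdot w=\sum z_kw_k$. A *quadratic* is a continuous polynomial of degree at most 2 on $\mathcal H_{\mathbb C}$. It is *normalized* if it is bounded by 1 on the ball of radius $3B_1$.

Choose $B_2$ so that $|a[t]|\le B_2/3$ both for $a\in\mathcal B$, $t\in\Omega_4^p$ and for $\|a\|\le3B_1$, $t\in\Omega_1^p$. Define

$$\Delta(\mu)=\sup\Big|\int g(a[t_1],\ldots,a[t_{n-2}])\,b(a)\,\mu(da)\Big|.$$

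Here $t_j\in\Omega_1^p$, $b$ is a normalized quadratic, and $g$ is entire and bounded by 1 on the polydisc of radius $B_2$. Clearly $\Delta(\mu)\le\|\mu\|_*$.

Two standard facts will be used.

**(F1)** On $\mathcal B$, a normalized quadratic is an integral, of uniformly bounded total weight, of functions $1$, $a[t]$ and $a[t]a[t']$ with $t,t'\in\bar\Omega_3^p$. This follows from Cauchy's formula on $\partial\Omega_3$.

**(F2)** A holomorphic function that is bounded by 1 on a connected open subset of $\mathbb C^N$, and by $\epsilon$ on a real cube inside it, is bounded by $C\epsilon^c$ on any given compact subset. This is the two-constants theorem.

The first lemma constructs the test functions. Let $L_\theta$ be bounded linear functionals on $\mathcal H_{\mathbb C}$, and let $A(z)\in\mathcal H_{\mathbb C}$. Assume that both are holomorphic on the ball of radius $\rho_0$ in $\mathbb C^d$, real for real arguments and bounded in norm by $C_0$. Assume also that

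$$L_0=0,\qquad \zeta(A(z))=z,\qquad\text{where }\zeta=\partial_\theta L_\theta|_{\theta=0}.$$

A *$\lambda$-mixture* is an integral of functions $e^{\lambda L_\theta(a)}b(a)$, with $b$ a normalized quadratic, against a complex measure of total variation at most $e^{C\lambda}$.

LEMMA 1. *For each sufficiently small $\delta>0$ there are $c,C>0$, depending on $L$ and $A$ only through $\rho_0$ and $C_0$, with the following property. Let $\lambda\ge C$, and let $g$ be holomorphic and bounded by 1 for $|z|<\rho_0$. For $a\in\mathcal H$ with $\|a\|\le C_0$, write $z=\zeta(a)$ and $E(a)=e^{2\lambda\delta|z|^2}$. There are $\lambda$-mixtures $U$ and $U_g$ such that $|U(a)|+|U_g(a)|\le\lambda^CE(a)$ for all such $a$. When $|z|\le\delta/8$, with $R=a-A(z)$, they also satisfy*

$$\operatorname{Re}U(a)\ge c\|R\|^2-e^{-c\lambda}E(a),\qquad |U(A(z))|\le e^{-c\lambda}E(a),$$

$$|U_g(a)-g(z)|\le(e^{-c\lambda}+\lambda^C\|R\|)E(a).$$

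PROOF. Put $\tau=\lambda\delta$, $\mathbb D=\{w\in\mathbb C^d:|w|<\delta\}$ and $\mathcal N=\ker\zeta\subset\mathcal H_{\mathbb C}$. Constants that multiply a displayed power of $\delta$ do not depend on $\delta$ or $\tau$. We first take $\delta$ small and then $\tau$ large.

*Step 1: a kernel.* Write $L_\theta=\theta\cdot\zeta+M_\theta$, so that $M_\theta=O(|\theta|^2)$. By the implicit function theorem, the equations

$$\theta_k+M_\theta(\partial_kA(w))=y_k,\qquad k=1,\ldots,d,$$

have a holomorphic solution $\theta=y+O(|y|^2)$ for small $(y,w)$. Let $\theta(w)$ be its value at $y=2\delta\bar w$. Then $\theta(\bar w)=\overline{\theta(w)}$. For $j=0,1,2$, the real derivatives of order $j$ of $\theta(w)-2\delta\bar w$ and of $M_{\theta(w)}$ are bounded by $C\delta^2|w|^{2-j}$. Define

$$k(a,w)=\exp\{\lambda L_{\theta(w)}(a-A(w))\}.$$

For $z,w\in\mathbb D$ and $R\in\mathcal N$, Taylor's formula at $z=w$ gives

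$$(\mathrm A.1)\qquad k(A(z)+R,w)=\exp\{2\tau\bar w\cdot(z-w)+O(\tau\delta|z-w|^2)+\lambda M_{\theta(w)}(R)\}.$$

Let $\Gamma a=a-\dot A(0)\zeta(a)$, a projection onto $\mathcal N$, and put $N(z,w)=\Gamma(A(z)-A(w))$. Since $\Gamma\dot A(0)=0$,

$$(\mathrm A.2)\qquad \|N(z,w)\|\le C\delta|z-w|,\qquad \lambda\|M_{\theta(w)}-M_{\theta(z)}\|\le C\tau\delta|z-w|.$$

*Step 2: matching values.* For scalar or $\mathcal N$-valued continuous functions on $\mathbb D$, put

$$|v|_\tau=\sup_w|v(w)|e^{-\tau|w|^2}.$$

Call a family of functions *negligible* if this norm grows at most polynomially in $\tau$, and the same supremum over each smaller concentric ball decays exponentially. Write $\approx$ for equality up to a negligible family. Let

$$\mathsf Pv(z)=c_\tau\int_{\mathbb D}e^{2\tau\bar w\cdot(z-w)}v(w)\,dw,\qquad c_\tau=(2\tau/\pi)^d .$$

This function is holomorphic. The identity

$$\operatorname{Re}\{2\bar w\cdot(z-w)\}+|w|^2=|z|^2-|z-w|^2$$

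shows that $\mathsf P$ has norm at most $2^d$ and preserves negligibility.

If $v$ is holomorphic with polynomially bounded norm, then $\mathsf Pv\approx v$. Indeed, the integrand is $e^{-2\tau|z-w|^2}$ times a holomorphic function of $w$ that equals $v(z)$ at $w=z$. The mean value property applies on a ball centered at $z$, and the rest is a Gaussian tail.

Define

$$Sv(a)=c_\tau\int_{\mathbb D}k(a,w)v(w)\,dw.$$

By (A.1) and $|e^x-1|\le|x|e^{|x|}$, we have $(Sv)\circ A=\mathsf Pv+Kv$, where $K$ has norm at most $C\delta$ and takes holomorphic values. For holomorphic $g$ with polynomially bounded norm, $v=(I+K)^{-1}g$ is holomorphic and

$$(\mathrm A.3)\qquad |v|_\tau\le2|g|_\tau,\qquad (Sv)\circ A\approx g.$$

For the function $g$ in the lemma, set $U_g=Sv$.

*Step 3: matching normal derivatives.* For a holomorphic function $V$ on $\mathcal H_{\mathbb C}$, let $\partial V(z)$ be its derivative at $A(z)$ along $\mathcal N$. Identify $\mathcal N$ with its dual through $\langle\cdot,\cdot\rangle$, and put

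$$\nabla V(z)=\partial V(z)-\lambda V(A(z))M_{\theta(z)}|_{\mathcal N}.$$

The function $\partial V$ is holomorphic, and $\partial V\approx\nabla V$ whenever $V\circ A\approx0$. Applying $\nabla$ to $k(\cdot,w)$ multiplies it by $\lambda(M_{\theta(w)}-M_{\theta(z)})$. Hence (A.2) gives

$$|\nabla Sv|_\tau\le C\delta\tau^{1/2}|v|_\tau.$$

For holomorphic $\mathcal N$-valued $f$ with bounded norm, let

$$Tf(a)=c_\tau\int_{\mathbb D}k(a,w)\langle f(w),\Gamma(a-A(w))\rangle\,dw.$$

By (A.1) and (A.2),

$$|(Tf)\circ A|_\tau\le C\delta\tau^{-1/2}|f|_\tau,\qquad |\nabla Tf-\mathsf Pf|_\tau\le C\delta|f|_\tau.$$

Put $\tilde Tf=Tf-S(I+K)^{-1}\{(Tf)\circ A\}$. Then $(\tilde Tf)\circ A\approx0$ and $\nabla\tilde Tf=\mathsf Pf+K_1f$, where $K_1$ is linear with norm at most $C\delta$. Since $\partial\tilde Tf$ is holomorphic,

$$(\mathrm A.4)\qquad \partial\tilde Tf\approx\mathsf P\,\partial\tilde Tf\approx\mathsf P\,\nabla\tilde Tf\approx(I+\mathsf PK_1)f .$$

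The operator $I+\mathsf PK_1$ is invertible on holomorphic functions.

Now consider an integral over *real* points:

$$U_0(a)=\tau^{d/2}\int_{\mathbb D\cap\mathbb R^d}k(a,w)e^{\tau|w|^2}\langle\Gamma(a-A(w)),\Gamma(a-A(w))\rangle\,dw .$$

Again by (A.1) and (A.2), $|U_0\circ A|_\tau\le C\delta/\tau$ and $|\nabla U_0|_\tau\le C\delta\tau^{-1/2}$. Set

$$U_1=U_0-S(I+K)^{-1}(U_0\circ A),\qquad f=(I+\mathsf PK_1)^{-1}\mathsf P\nabla U_1,\qquad U=U_1-\tilde Tf.$$

We have $U_1\circ A\approx0$, and therefore $\mathsf P\nabla U_1\approx\partial U_1$. Thus (A.4) yields

$$(\mathrm A.5)\qquad U\circ A\approx0,\qquad\nabla U\approx0,\qquad U=U_0-Sv_0-Tf,$$

with $|v_0|_\tau\le C\delta/\tau$ and $|f|_\tau\le C\delta\tau^{-1/2}$. Both $U$ and $U_g$ are $\lambda$-mixtures.

*Step 4: behavior off the manifold.* Let $a$ be real with $\|a\|\le C_0$, and let $z=\zeta(a)$. By Step 1,

$$\Phi(w):=\tau^{-1}\log|k(a,w)|+|w|^2=2z\cdot\operatorname{Re}w-|w|^2+O(\delta|w|^2),$$

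and the real Hessian of $\Phi$ is $-2I+O(\delta)$. Its maximum $\Psi$ over $\bar{\mathbb D}$ therefore satisfies $0\le\Psi\le2|z|^2$. This bounds $|U|$, $|U_g|$ and the derivative of $U_g$ by $\lambda^CE(a)$. The last inequality of the lemma follows from (A.3) by integrating along the segment from $A(z)$ to $a$, on which $\zeta$ is constant. The bound on $U(A(z))$ is contained in (A.5).

It remains to bound $\operatorname{Re}U$ from below when $|z|\le\delta/8$. The function $\Phi$ is strictly concave and invariant under conjugation, so its maximizer $w_a$ is real. Also $|w_a|\le4|z|\le\delta/2$, and

$$\Psi-\tfrac32|w-w_a|^2\le\Phi(w)\le\Psi-\tfrac12|w-w_a|^2 .$$

By (A.1) and (A.2), the gradient of $\Phi$ at $z$ is at most $C\delta\|R\|$. Hence $|w_a-z|\le\|R\|$.

Since $\Gamma(a-A(w))=R+N(z,w)$, we can write $U(a)=\mathfrak m(a)\langle R,R\rangle+V(a)$, where

$$\mathfrak m(a)=\tau^{d/2}\int_{\mathbb D\cap\mathbb R^d}k(a,w)e^{\tau|w|^2}dw\ge c_de^{\tau\Psi}$$

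and $c_d>0$ depends only on $d$. The remainder $V$ is a sum of integrals of $k(a,w)e^{\tau|w|^2}$ with the Gaussian normalizations $\tau^{d/2}$ and $c_\tau$. By (A.2) and (A.5), their amplitudes are at most

$$(\mathrm A.6)\qquad C\delta(\|R\|+|z-w|+\tau^{-1/2})^2 .$$

If $\|R\|\ge\tau^{-1/2}$, this gives $|V(a)|\le C\delta\|R\|^2e^{\tau\Psi}$.

If $0<\|R\|<\tau^{-1/2}$, put $e=\tau^{-1/2}R/\|R\|$ and consider the entire function

$$\psi(s)=\exp\{-\lambda sM_{\theta(z)}(e)\}\,V(A(z)+se).$$

By (A.1), (A.2) and (A.6), $|\psi(s)|\le C\delta\tau^{-1}e^{\tau|z|^2}$ for $|s|\le2$. By (A.5), $|\psi(0)|+|\psi'(0)|\le e^{-c\lambda}e^{\tau|z|^2}$. Apply Cauchy's estimate to the Taylor remainder at $s=\tau^{1/2}\|R\|$. Since $\tau|z|^2+\lambda M_{\theta(z)}(R)=\tau\Phi(z)\le\tau\Psi$, we obtain

$$|V(a)|\le(C\delta\|R\|^2+e^{-c\lambda})e^{\tau\Psi}.$$

In both cases the lower bound follows once $C\delta\le c_d/2$, because $1\le e^{\tau\Psi}\le E(a)$. $\square$

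LEMMA 2. *Under conditions (3) and (4), $\|P-Q\|_*\le C\Delta(P-Q)^c$ for every law $Q$ on $\mathcal B$, with constants uniform as in Theorem 2.*

PROOF. Call a compact set $\mathcal K\subset\mathcal B$ *admissible* if, for each relatively open $W\supset\mathcal K$, there are $c,C>0$ and a neighborhood of $\alpha$ with the following property. Whenever $P$ is carried by $\tilde\alpha(\mathcal Z)$ for some $\tilde\alpha$ in that neighborhood, and $\Delta(P-Q)\le\epsilon$ with $0<\epsilon\le1$, there are measures $0\le P'\le P$ and $0\le Q'\le Q$, carried by $W$, such that

$$(\mathrm A.7)\qquad\|(P-P')-(Q-Q')\|_*\le C\epsilon^c .$$

In that case $\Delta(P'-Q')\le\epsilon':=\epsilon+C\epsilon^c$.

The set $\mathcal B$ is admissible. By compactness, so is the intersection of a chain of admissible sets. Zorn's lemma provides a minimal admissible set $\mathcal K$, and it suffices to show that it is empty. Suppose not.

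*Step 1: touching $\mathcal K$.* For $\vartheta=(\xi_j,t_j)_{j\le r}$, put $\ell_\vartheta(a)=\sum_j\xi_ja[t_j]$. Let $\vartheta^*$ have $\xi_j=1$ and the design points of the rank condition. That condition persists near $\vartheta^*$ because $\mathcal Z$ is compact.

Maximize $\ell_\vartheta(a)-\Lambda|\vartheta-\vartheta^*|^2$ over $a\in\mathcal K$ and $\vartheta$ in a small closed real ball around $\vartheta^*$. For large $\Lambda$, a maximizer $(a_0,\vartheta_0)$ has $\vartheta_0$ in the interior. Maximality and the first-order condition imply

$$\ell_{\vartheta_0+v}(a-a_0)\le C|v|^2\qquad\text{for all }a\in\mathcal K\text{ and all small }v.$$

Let $H=\partial_\vartheta\ell_\vartheta|_{\vartheta_0}$. It is an invertible linear transform of the functionals $J_t$ at the design points of $\vartheta_0$. Taking $v$ to be a small multiple of $H(a-a_0)$ gives, for some $0<c_0\le1$,

$$\ell_{\vartheta_0}(a-a_0)\le-c_0|H(a-a_0)|^2,\qquad a\in\mathcal K.$$

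*Step 2: isolating one latent value.* Under (R1), the equation $H\alpha(z)=Ha_0$ has at most one solution in $\mathcal Z$, and the Jacobian there has rank $d$. Put $h(a)=\ell_{\vartheta_0}(a-a_0)$.

Under (R2), we reach the same situation by adding $\kappa+1$ design points, with a dimension argument as in [14]. The solutions with $\alpha(z)\ne a_0$ lie in countably many connected analytic manifolds of dimension at most $\kappa$, on which $\alpha(z)\ne a_0$. For almost every $t'$, the function $(\alpha(z)-a_0)[t']$ vanishes identically on none of them. Its zeros then lie in countably many such manifolds of lower dimension. After $\kappa+1$ choices $t'_0,\ldots,t'_\kappa$, none remains. If $a_0=\alpha(z_0)$ with $z_0\in\mathcal Z$, almost every choice also lowers the dimension of the kernel of the Jacobian at $z_0$, until that kernel is zero.

Add the terms $\xi'_ja[t'_j]$ to $\ell_\vartheta$, with new coordinates $\xi'_j$ equal to zero in $\vartheta_0$. This appends the $a[t'_j]$ to $Ha$. Put

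$$h(a)=\ell_{\vartheta_0}(a-a_0)-\sum_j\{(a-a_0)[t'_j]\}^2.$$

In both cases, $h$ is a function of $H(a-a_0)$, vanishes somewhere on $\mathcal K$, and satisfies

$$(\mathrm A.8)\qquad h(a)\le-c_0|H(a-a_0)|^2,\qquad a\in\mathcal K.$$

At most $n-2$ design points have been used.

*Step 3: a local estimate.* Suppose first that $H\alpha(z)=Ha_0$ has a solution $z_0\in\mathcal Z$. Replace $a_0$ by $\alpha(z_0)$, which leaves $h$ unchanged. Select $d$ coordinates of $\vartheta$ such that the corresponding components $\zeta$ of $H$ make $\zeta\circ\alpha$ nonsingular at $z_0$. Let $L_\theta=\ell_{\vartheta_0+\theta}-\ell_{\vartheta_0}$, with $\theta$ ranging over those coordinates.

For $\tilde\alpha$ near $\alpha$, the inverse function theorem gives a map $A$ as in Lemma 1, with uniform $\rho_0$ and $C_0$, that parametrizes $\tilde\alpha-a_0$ near $z_0$. We may assume $\|a_0+A\|\le2B_1$. Since $z_0$ is the only solution, there is a uniform $\eta_0>0$ such that

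$$R(a):=a-a_0-A(\zeta(a-a_0))=0\quad\text{if }a\in\tilde\alpha(\mathcal Z)\text{ and }|H(a-a_0)|\le\eta_0 .$$

Apply Lemma 1 to the argument $a-a_0$, with $\delta\le c_0/8$. Choose $\eta_1>0$ with $2\eta_1\le c_0\min(\eta_0,\delta/8)^2$. For $0<\beta\le\eta_1$, (A.8) shows that

$$W_\beta=\{a\in\mathcal B:h(a)<\beta-c_0|H(a-a_0)|^2\}$$

is a neighborhood of $\mathcal K$. Let $P',Q'$ satisfy (A.7) for some $W\subset W_\beta$. We may assume that $\epsilon'$ is small, since otherwise $P'=Q'=0$ satisfies (A.7) with a larger $C$.

On $W_\beta$ we have $h\le\beta$ and $e^{\lambda h}E\le e^{\lambda(3h+\beta)/4}$. Outside the cap $\mathcal C=W_\beta\cap\{h>-\eta_1\}$, this bound is at most $e^{-\lambda\eta_1/2}$. On $\mathcal C$ we have $|\zeta(a-a_0)|\le\delta/8$, and $R=0$ holds $P'$-almost everywhere.

The function $e^{\lambda(h+L_\theta)}$ is an entire function of at most $n-2$ evaluations of $a$, bounded by $e^{C\lambda}$ on the polydisc. The integrals of $e^{\lambda h}U$ and $e^{\lambda h}U_g$ against $P'-Q'$ are therefore at most $e^{C\lambda}\epsilon'$ in modulus. The bounds for $U$ and the positivity of $Q'$ give

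$$(\mathrm A.9)\qquad c\int_{\mathcal C}\|R\|^2e^{\lambda h}dQ'\le2e^{-(c-\beta)\lambda}+2\lambda^Ce^{-\lambda\eta_1/2}+e^{C\lambda}\epsilon' .$$

Let $G$ be a test function for $\|\cdot\|_*$, and take $g=G(a_0+A)$. By Lemma 1 and Cauchy's estimate for $G$,

$$|G-U_g|\le(e^{-c\lambda}+\lambda^C\|R\|)E\qquad\text{on }\mathcal C.$$

Since $e^{\lambda h}E\le e^{\lambda\beta/2}e^{\lambda h/2}$, the Cauchy–Schwarz inequality and (A.9) control the term containing $\|R\|$. Hence there is $c_1>0$ such that, for all sufficiently small $\beta$ and all $\lambda\ge C$,

$$(\mathrm A.10)\qquad\Big|\int e^{\lambda h}G\,d(P'-Q')\Big|\le e^{-c_1\lambda}+e^{C\lambda}\sqrt{\epsilon'} .$$

Suppose next that there is no solution $z_0$. Then $P'(h>-\eta_1)=0$ for small $\eta_1$ and $\beta$, and for $\tilde\alpha$ near $\alpha$. It follows that $\int e^{\lambda h}d(P'+Q')\le2e^{-\lambda\eta_1}+e^{C\lambda}\epsilon'$, so (A.10) holds again.

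*Step 4: removing a cap.* Put $y=e^{h-\beta}$, which lies in $(0,1)$ on $W_\beta$, and define

$$\omega=\sum_{j\le\eta N}\binom Nj y^{N-j}(1-y)^j\in[0,1].$$

Choose $0<\eta\le1/2$, depending only on $c_1$, so that $\sum_{j\le\eta N}\binom Nj2^j\le e^{c_1N/4}$. The polynomial $\omega$ contains only powers of $y$ between $N/2$ and $N$. So (A.10) gives

$$\|\omega(P'-Q')\|_*\le e^{-c_1N/4}+e^{CN}\sqrt{\epsilon'} .$$

Fix a small $\beta\le\eta/4$, and let $\mathcal V=\{h>-\eta/4\}$. This open set meets $\mathcal K$ and does not depend on $W$. On $\mathcal V\cap W_\beta$ we have $y\ge1-\eta/2$, so Hoeffding's inequality gives $1-\omega\le e^{-\eta^2N/2}$.

Take $N$ to be the integer part of a small multiple of $\log(1/\epsilon')$. Multiplying $P'$ and $Q'$ by $(1-\omega)\mathbf 1_{\mathcal V^c}$ then preserves (A.7), with new constants.

Given an open $W'\supset\mathcal K\setminus\mathcal V$, carry this out with $W=W_\beta\cap(W'\cup\mathcal V)$. The resulting measures are carried by $W'$. Thus $\mathcal K\setminus\mathcal V$ is admissible, contradicting minimality. $\square$

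LEMMA 3. *Let $P,Q$ be laws on $\mathcal B$, and let $F,F'$ have mean zero and variance at most $\sigma^2$. Suppose that $|\varphi_{P,F}-\varphi_{Q,F'}|\le\epsilon$ for $\mathbf t\in[0,1]^{np}$ and $|s|\le1$, where $\epsilon>0$ is small. Then*

$$\Delta(P-Q)\le C\exp\{-c\log(1/\epsilon)/\log\log(1/\epsilon)\}.$$

PROOF. We begin with a quantitative form of the argument of Kotlarski [10]. Near $s=0$, all the characteristic functions involved are uniformly close to 1. Put $\chi=\log\varphi_F-\log\varphi_{F'}$. Take $t_1=t_2$, and compare the arguments $(s_1,s_2,0,\ldots)$ and $(s_1+s_2,0,\ldots)$. This gives, near zero,

$$|\chi(s_1)+\chi(s_2)-\chi(s_1+s_2)|\le C\epsilon .$$

The means vanish, so $|\chi(s)|\le Cs^2$. For every integer $k\ge1$, therefore,

$$|\chi(s)|\le k|\chi(s/k)|+Ck\epsilon\le C/k+Ck\epsilon.$$

Hence $|\chi|\le C\sqrt\epsilon$ near zero. The same bound follows for $\int\exp(\mathrm i\sum s_ja[t_j])\,d(P-Q)$ when $s$ is real and small.

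By (F2), this integral is at most $C\epsilon^c$ for $t_j\in\bar\Omega_3^p$ and complex $|s_j|\le1$. Mixed moments of order $k$ at these $n$ points thus differ by at most $Ck!\,\epsilon^c$. In the definition of $\Delta$, expand $b$ by (F1) and truncate the Taylor series of $g$ at degree $k$. We obtain

$$\Delta(P-Q)\le C^k(k+2)!\,\epsilon^c+C2^{-k}.$$

Take $k$ to be a small multiple of $\log(1/\epsilon)/\log\log(1/\epsilon)$. $\square$

PROOF OF THEOREM 1. The two conditional characteristic functions agree for almost every $\mathbf t$, and hence everywhere by continuity. Lemmas 3 and 2 give $\|P-Q\|_*=0$. Polynomials in continuous linear functionals are dense in $C(\mathcal B)$, so $P=Q$. The characteristic function of $a[t]$ is entire and has isolated zeros. Dividing by it gives $F'=F$. $\square$

PROOF OF THEOREM 2. Let $g$ be as in the definition of $\Delta$. The function

$$\mathbf t\mapsto\int g(a[t_1],\ldots,a[t_{n-2}])\,a[t_{n-1}]\,a[t_n]\,d(P-Q)$$

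is holomorphic and uniformly bounded on $\Omega_4^{np}$. On $[0,1]^{np}$ it is at most $C\sup W_1(P_{\mathbf t},Q_{\mathbf t})$. The same is true if one or both of the last two factors are omitted. By (F2) and (F1), $\Delta(P-Q)\le C\{\sup W_1(P_{\mathbf t},Q_{\mathbf t})\}^c$. Now apply Lemma 2. $\square$

PROOF OF THEOREM 3. Fix $2d$ design points with distinct $u$-coordinates. Let $r_0\le r\le2d$ and $D=r(p+1)$. The map in the rank conditions has the form $H_0(z)+Mz$, with $H_0$ fixed. By Hermite interpolation, $\pi\mapsto M$ is a linear surjection onto the $D\times d$ matrices.

Matrices of rank at most $d-k$ form a finite union of manifolds of codimension at least $k(D-d+k)$. If this number exceeds $d$, their translates by $-\dot H_0(z)$, as $z$ varies, form a null set. For almost every $M$, the Jacobian then has rank at least $d-k+1$ throughout $\mathcal Z$.

Similarly, for $z\ne z'$, the equation $M(z-z')=H_0(z')-H_0(z)$ has codimension $D$. If $D>2d$, the map is therefore one-to-one for almost every $M$.

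Taking $r=\lceil(2d+1)/(p+1)\rceil$ and $k=1$ gives (R1). It also shows that $\alpha_\pi$ is one-to-one with injective derivative. Next take $k=\lceil\sqrt{r_0}\rceil$ and $r=r_0+k$. Then

$$k(D-d+k)>k^2(p+1)\ge d,$$

so (R2) holds with $\kappa=k-1$, and $r+\kappa+3=r_0+2k+2$.

With $r=r_0$, the Jacobian at a given point has rank $d$ for almost every $M$. This gives (R1) near that point, and everywhere in the affine case. Both rank conditions are stable under $C^1$-small perturbations on a neighborhood of the compact set $\mathcal Z$. $\square$

PROOF OF THEOREM 4. Consider the polynomial map

$$(\xi_j,t_j)_{j\le n}\mapsto\Big(\sum_j\xi_j\pi_k[t_j]\Big)_{k\le d}.$$

By hypothesis, its Jacobian has rank less than $d$ everywhere. Its components are therefore algebraically dependent. Its image is a cone, so some nonconstant homogeneous real polynomial $q$ vanishes on it.

Let $\phi\ne0$ be smooth and supported in the given ball. Add a small multiple of $q(\partial)\phi$ to the density of $Z_i$. The result is a different probability density whose Fourier transform is unchanged on the cone. Every $P_{\mathbf t}$ is thus unchanged, whereas $P$ changes because $\alpha$ is one-to-one. $\square$

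PROOF OF THEOREM 5. With probability at least $1-C/m$, each cube contains at least $c\sqrt m$ clusters and $\max_i|\mathbf y_i|\le m$. The function $\varphi_{P,F}/(1+|s|)$ is Lipschitz in $\mathbf t$, uniformly in $s$. Values $|s|>m$ contribute at most $2/m$ to (2.1). For $|s|\le m$, apply Hoeffding's inequality, given the design, on a grid of mesh $m^{-2}$.

It follows that, with probability at least $1-C/m$, the criterion is at most $Cm^{-c}$ at $(P,F)$, and hence also at $(\hat P,\hat F)$. Lemmas 3 and 2 give

$$\epsilon_m:=\|\hat P-P\|_*\le Cm^{-c/\log\log m}.$$

Under either rank condition, $\alpha$ is one-to-one on $\mathcal Z$ with injective derivative. An orthogonal projection $Y$ of sufficiently large finite rank is therefore bi-Lipschitz on $\alpha(\mathcal Z)$, uniformly for nearby maps. Extend its inverse to a Lipschitz $\mathcal H$-valued map $\Xi$ by Kirszbraun's theorem.

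Jackson's theorem provides a polynomial $\Xi_k$ of degree $k$ within $C/k$ of $\Xi$ on a cube containing $Y\mathcal B$. By the Bernstein–Walsh inequality, it is bounded by $C^k$ on any fixed bounded complex set. Testing against $\langle a-\Xi_k(Ya),a-\Xi_k(Ya)\rangle$ gives

$$\int\|a-\Xi(Ya)\|^2d\hat P\le C/k^2+C^k\epsilon_m .$$

For a 1-Lipschitz function $\phi$ on $\mathcal H$, approximate $\phi\circ\Xi$ in the same way. This yields

$$W_1(\hat P,P)\le C/k+C^k\sqrt{\epsilon_m}.$$

A small multiple of $\log m/\log\log m$ for $k$ proves the upper bound.

The lower bound uses moment matching, as in [16]. Let $Z_i=z_0+v\cos\Theta$ range over a segment in $\mathcal Z$. Take $\Theta$ uniform either on $\{j\pi/k:0\le j<2k\}$ or on its shift by $\pi/(2k)$. The two laws of $\cos\Theta$ share all moments of order less than $2k$. A fixed fraction of the atoms of one lies at distance at least $c/k$ from the support of the other. The corresponding laws $P$ are thus at least $c/k$ apart in $W_1$.

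Given the design, a cluster is a normal vector whose mean is affine in $\cos\Theta$ with bounded slope. The Hermite expansion bounds the total variation distance between the two cluster laws by $(\sum_{j\ge2k}C^j/j!)^{1/2}$. This is at most $1/(2m)$ when $k$ is a large multiple of $\log m/\log\log m$. Le Cam's two-point bound completes the proof. $\square$

PROOF OF THEOREM 6. Every subsequence has a further subsequence along which, almost surely, $\hat P\to P$ and the criterion tends to zero at both $(P,F)$ and $(\hat P,\hat F)$. Along it, Theorem 1 shows that every weak limit of $\hat F$ is $F$. By condition (5), $\hat f$ converges uniformly to the density of $F$.

The likelihood of cluster $i$ therefore converges uniformly on $\mathcal B$ to a continuous function whose $P$-integral is almost surely positive. Hence $\hat\Pi_i\to\Pi_i$ weakly, and the centers of the bands converge uniformly.

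By Pólya's theorem, the distribution functions of the supremum distance from $\hat a_{ik}$, under $\hat\Pi_i$ and under $\Pi_i$, converge uniformly to the same continuous limit. The conditional law of $a_i$ given all the data is $\Pi_i$, so the conditional coverage tends to $1-\gamma$. $\square$
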